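# A Sample-Free XOR Theorem with $O(\log(1/\delta)/\varepsilon^2)$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $C$ has correlation $\varepsilon$ with the XOR of $k$ independent copies of a boolean function $f$, where $\varepsilon,\delta\le 1/2$ and $k\ge c\ln(1/\varepsilon)/\delta$ for an absolute constant $c$. Without any access to $f$, we construct a circuit that makes $O(\log(1/\delta)/\varepsilon^2)$ non-adaptive calls to $C$ and has $O(1/\varepsilon^2)$ outputs. With probability $2/3$, one output computes $f$ with error at most $\delta$. The previous decoder with this list size spends at least order $1/\varepsilon^4$ calls on each output.

For fixed $\eta>0$ and $k\ge K(\eta)\ln(1/\varepsilon)$, we also reach error $(1+\eta)\ln(1/\varepsilon)/(2k)$, which has the best possible leading constant, with a list of size $\mathrm{poly}(1/\varepsilon)$. Finally, for classes closed under the XOR of $k$ copies, we amplify weak learning over the uniform distribution with $O(\log(1/\varepsilon)/\varepsilon^2)$ evaluations of the weak hypothesis.

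## 1 Introduction

Yao's XOR Theorem [Yao82] turns a weak predictor for the XOR of many copies of $f$ into a strong predictor for $f$. Boneh, Lipton and Szemerédi [BLS], extending [BL93], gave a constructive proof and used it to amplify weak learning. Such a proof has three costs: the number of copies, the information it needs about $f$, and the number of calls to the weak predictor. We give a proof that keeps all three small at once.

Throughout, $X=\{0,1\}^n$ and boolean values are written as $\pm1$. Random choices are uniform and independent unless stated otherwise.

**Definition 1** *The $k$-th duplication of $f:X\to\{\pm1\}$ is*
$$f_k(x_1,\dots,x_k)=f(x_1)\cdots f(x_k).$$
*The correlation of $C:X^k\to\{\pm1\}$ with $f_k$ is $\mathbb E[Cf_k]$. The error of $D$ on $f$ is $\mathrm{err}(D,f)=\Pr[D(x)\ne f(x)]$.*

Correlation $\varepsilon$ thus means agreement $\frac12+\frac\varepsilon2$. Our main result is the following.

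**Theorem 2 (XOR Theorem)** *There is an absolute constant $c$ such that the following holds for $0<\varepsilon,\delta\le\frac12$ and $k\ge c\ln(1/\varepsilon)/\delta$. A randomized algorithm, given only $n,k,\varepsilon,\delta$, builds one oracle circuit with outputs $D_1,\dots,D_L$ and with $q$ non-adaptive oracle gates in total, where*
$$L=O(1/\varepsilon^2),\qquad q=O(\log(1/\delta)/\varepsilon^2).$$
*For every $f$ and every $C$ with $\mathbb E[Cf_k]\ge\varepsilon$, with probability at least $2/3$ some output satisfies $\mathrm{err}(D_i^C,f)\le\delta$. The running time and the circuit size are $\tilde O(qkn)$.*

Here $\tilde O$ hides factors polylogarithmic in its argument.

The bounds on $k$, $L$ and $q$ match known lower bounds for black-box proofs, up to constant factors. This holds, for instance, when $\varepsilon,\delta$ are below a small constant, $n$ is large, and $k,1/\varepsilon,1/\delta$ are polynomial in $n$.

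- The bound $q=\Omega(\log(1/\delta)/\varepsilon^2)$ holds even for adaptive reductions with polynomially long non-uniform advice [GSV18].
- The bound $L=\Omega(1/\varepsilon^2)$ holds because the majority of the duplications of $\Theta(1/\varepsilon^2)$ random functions has correlation at least $\varepsilon$ with each of them.
- For $k$, take $C=g_k$. It has correlation at least $\varepsilon$ with $f_k$ for every $f$ within distance $\delta^*=(1-\varepsilon^{1/k})/2$ of $g$. By counting, no short list approximates all these $f$ substantially better than $\delta^*$.

When $k\gg\ln(1/\varepsilon)$ we have $\delta^*=(1-o(1))\ln(1/\varepsilon)/(2k)$. Our second theorem reaches this value, including the constant. In exchange, the list is a larger polynomial and its members no longer share their calls.

**Theorem 3 (Sharp XOR Theorem)** *For $0<\eta\le1$ there is $K=(2/\eta)^{O(1)}$ such that the following holds for $0<\varepsilon\le\frac12$ and $k\ge K\ln(1/\varepsilon)$. Put*
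$$\delta=(1+\eta)\frac{\ln(1/\varepsilon)}{2k}.$$
*A randomized algorithm, given only $n,k,\varepsilon,\eta$, builds in time $\mathrm{poly}(n,k,\varepsilon^{-K})$ a list of at most $\varepsilon^{-K}$ oracle circuits. Each has at most $K\ln(1/\delta)/\varepsilon^2$ non-adaptive oracle gates. For every $f$ and every oracle $C$ with $\mathbb E[Cf_k]\ge\varepsilon$, with probability at least $2/3$ one of them has error at most $\delta$ on $f$.*

For the application, recall that a *weak learner* [KV89] over the uniform distribution finds a circuit having inverse polynomial correlation with its target. A *strong learner* finds one with any requested inverse polynomial error $\delta$. Suppose that a weak learner achieves correlation $\varepsilon$ on $f_k$, with $k$ as in Theorem 2. We obtain a strong hypothesis for $f$ from one run of that learner, $O(k)$ further examples, and $O(\log(1/\varepsilon)/\varepsilon^2)$ evaluations of its hypothesis. The number of evaluations does not depend on $n$, $k$ or $\delta$.

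The logarithmic dependence of $k$ on $1/\varepsilon$ is not new. Levin [Lev87] obtained it, with the sharp constant, using advice about $f$; see also [GNW11]. Proofs through hard-core sets [Imp95, KS03, BHK09] achieve the optimal number of calls, again with long advice. Trevisan [Tre03] treated the problem of reducing the advice as list decoding. Impagliazzo, Jaiswal, Kabanets and Wigderson [IJKW10] reached the optimal list size. Their decoder runs a direct product decoder, at agreement about $\varepsilon^2$, on top of the Goldreich–Levin algorithm [GL89]. Each of these two layers makes at least order $1/\varepsilon^2$ calls to the layer below. The table compares orders of magnitude.

| Proof | Copies $k$ | Information about $f$ | Calls to $C$ |
|---|---|---|---|
| [BLS] | $1/(\varepsilon\delta)^2$ | samples | polynomial |
| hard-core sets | $\log(1/\varepsilon)/\delta$ | non-uniform advice | $\log(1/\delta)/\varepsilon^2$ |
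| [IJKW10] | $\log(1/\varepsilon)/\delta$ | index in a list of size $1/\varepsilon^2$ | at least $1/\varepsilon^4$ per member |
| Theorem 2 | $\log(1/\varepsilon)/\delta$ | index in a list of size $1/\varepsilon^2$ | $\log(1/\delta)/\varepsilon^2$ for the whole list |

Prairie and Tan [PT26] applied the decoder of [IJKW10] to learning. They already obtain one run of the weak learner, the same order of $k$, and $\tilde O(k)$ further examples. Our gain is in the running time and in the size of the final hypothesis. Dikstein, Hopkins, Impagliazzo and Pitassi [DHIP26] obtain list size $\tilde O(1/\varepsilon^2)$ with $\mathrm{poly}(n,\log(1/\varepsilon))/\varepsilon^2$ calls for a different code, which has much better rate than duplication.

Several of our tools are borrowed:

- The hybrid argument over coordinates and the rounding of a normalized average come from [Lev87].
- Generating pairwise independent labelled points from a few guessed bits is Rackoff's proof of the Goldreich–Levin theorem. Dividing work among dyadic scales and using the fast Walsh–Hadamard transform are known refinements of that algorithm. See [GL89, Gol01].
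- Cubes spanned by pairs of inputs are familiar from norm-based XOR lemmas [VW08].
- In Section 4 we guess all labels of a small sample, as in [AKK99].

The new ingredient in Theorem 2 is a hybrid argument for the $3/2$-th moment of averages over cubes. An exponent above $1$ forces these averages to be stable. An exponent below $2$ makes the total cost of the scales a geometric series.

Section 2 proves this main lemma. Sections 3 and 4 prove Theorems 2 and 3. Section 5 treats learning.

## 2 The Main Lemma

Let $\Omega$ and $Z$ be finite sets, and let $\varphi:\Omega^t\times Z\to[-1,1]$ satisfy $\mathbb E\varphi\ge\varepsilon$, where $0<\varepsilon<1$. Later $\Omega$ will be the set of blocks of inputs and $\varphi$ will be $Cf_k$.

A *context* $w$ of width $\ell$ consists of:

- an index $j\in\{1,\dots,t\}$;
- points $u_i^0,\dots,u_i^{\ell-1}\in\Omega$ for each $i<j$;
- a point $v_i\in\Omega$ for each $i>j$, and a point $z\in Z$.

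In a random context, $j$ is chosen first and then the points. For $b\in\{0,\dots,\ell-1\}^{j-1}$ and $y\in\Omega$, put
$$w(b,y)=(u_1^{b_1},\dots,u_{j-1}^{b_{j-1}},y,v_{j+1},\dots,v_t,z),\qquad Y_w(y)=\mathbb E_b\,\varphi(w(b,y)).$$

For $0\le j\le t$, define the following function of the random points:
$$\psi_j=\mathbb E_{b\in\{0,\dots,\ell-1\}^j}\ \varphi(u_1^{b_1},\dots,u_j^{b_j},v_{j+1},\dots,v_t,z).$$
Then $|\psi_j|\le1$ and $\mathbb E\psi_j\ge\varepsilon$. For a random context of index $j$ and random $y,y_1,\dots,y_\ell\in\Omega$, we have the equalities in distribution
$$Y_w(y)\overset{d}{=}\psi_{j-1},\qquad \frac1\ell\sum_{i=1}^{\ell}Y_w(y_i)\overset{d}{=}\psi_j. \tag{1}$$

In this section and the next, $\ell=2$. Fix $0<\alpha<1$. The *margin* $\mu(w)$ is the largest $\mu\in[0,1]$ for which some sign $\sigma$ satisfies
$$\Pr_y[\sigma Y_w(y)\ge\mu]\ge1-\alpha.$$
If there is no such $\mu$, put $\mu(w)=0$.

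**Lemma 4** *If $t\ge48\ln(1/\varepsilon)/\alpha$, then*
$$\mathbb E_w\big[\mu(w)^{3/2}\big]\ge\varepsilon^{3/2}/100 .$$

The lemma allows contexts with a useful margin to be rare, but only if their margins are correspondingly large.

**Proof** Let $A_j=\mathbb E|\psi_j|^{3/2}$. By Jensen's inequality and (1),
$$1\ge A_0\ge A_1\ge\dots\ge A_t\ge\varepsilon^{3/2}.$$
Therefore
$$\sum_{j=1}^t\Big(1-\frac{A_j}{A_{j-1}}\Big)\le\sum_{j=1}^t\ln\frac{A_{j-1}}{A_j}\le\frac32\ln\frac1\varepsilon .$$
The summands are nonnegative, so at least half of the indices $j$ satisfy
$$A_{j-1}-A_j\le\frac{\alpha}{16}A_{j-1}. \tag{2}$$
Condition on such an index.

Call two reals $a,a'$ *close* if $aa'>0$ and $\frac18\le a'/a\le8$. Suppose they are not close, and say $|a|\ge|a'|$. Then $|a+a'|\le\frac98|a|$, so
$$\Big|\frac{a+a'}2\Big|^{3/2}\le\frac{27}{64}|a|^{3/2}\le\frac78\cdot\frac{|a|^{3/2}+|a'|^{3/2}}2 .$$
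For close pairs, convexity gives the same comparison of the outer terms with $1$ in place of $\frac78$.

Let $\pi(w,y)$ be the probability over $y'$ that $Y_w(y)$ and $Y_w(y')$ are not close. Apply these inequalities to $a=Y_w(y)$ and $a'=Y_w(y')$. By (1) and the symmetry between $y$ and $y'$,
$$A_{j-1}-A_j\ge\frac18\,\mathbb E\big[|Y_w(y)|^{3/2}\,\pi(w,y)\big].$$
By (2), the pairs $(w,y)$ with $\pi(w,y)>\alpha$ therefore contribute at most half of $A_{j-1}=\mathbb E|Y_w(y)|^{3/2}$.

If $\pi(w,y)\le\alpha$, then $\mu(w)\ge|Y_w(y)|/8$, as witnessed by the sign of $Y_w(y)$. Hence
$$\mathbb E\big[\mu(w)^{3/2}\mid j\big]\ge8^{-3/2}\cdot\tfrac12A_{j-1}\ge8^{-3/2}\cdot\tfrac12\varepsilon^{3/2}.$$
This holds for at least half of the indices, and $8^{-3/2}/4>1/100$. □

## 3 Proof of the XOR Theorem

Split the $k$ inputs into $t$ blocks of $m$ inputs each and a remainder. That is, identify $X^k$ with $\Omega^t\times Z$, where
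$$\Omega=X^m,\qquad Z=X^{k-tm}.$$
Put $F=f_m$ and $\varphi=Cf_k$. We first predict $F$ with small constant error, and then pass from $F$ to $f$.

**Lemma 5** *Fix a constant $0<\alpha<\frac14$. Let $0<\varepsilon\le\frac12$, $t\ge48\ln(1/\varepsilon)/\alpha$ and $tm\le k$. Without access to $f$ or $C$, one can sample in time $\tilde O(kn/\varepsilon^2)$ an oracle circuit on $\Omega$ with $O(1/\varepsilon^2)$ outputs and $O(1/\varepsilon^2)$ non-adaptive oracle gates. If $\mathbb E[Cf_k]\ge\varepsilon$, then with probability at least $0.95$ some output has error at most $4\alpha$ on $F$.*

**Proof** Let $I=\lceil\log_2(40/\varepsilon)\rceil$ and $\mu_i=2^{-i}$ for $0\le i\le I$. Margins below $\varepsilon/40$ contribute at most $\varepsilon^{3/2}/250$ to the expectation in Lemma 4. Every other margin lies in some interval $[\mu_i,2\mu_i)$. Thus
$$\sum_{i=0}^I\mu_i^{3/2}\Pr[\mu(w)\ge\mu_i]\ge2^{-3/2}\Big(\frac1{100}-\frac1{250}\Big)\varepsilon^{3/2}\ge\frac{\varepsilon^{3/2}}{600}. \tag{3}$$

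A *trial at scale $i$* works as follows. Let $d$ be the least integer with $2^d-1\ge4^i/\alpha$. Draw a context $w$, say of index $j$, and a random $(j-1)\times d$ matrix $B$ over $\mathbb F_2$. For every $a\in\mathbb F_2^d$ and every sign $\sigma'$, create the output
$$P_{a,\sigma'}(y)=\sigma'\cdot\mathrm{sgn}\sum_{s\in\mathbb F_2^d\setminus\{0\}}(-1)^{a\cdot s}\,C(w(Bs,y)).$$
The sum has an odd number of terms, so it is never zero. The trial has $O(4^i)$ outputs, and they all use the same $O(4^i)$ calls. One fast Walsh–Hadamard transform computes all the sums with $O(d2^d)$ additions.

We claim that if $\mu(w)\ge\mu_i$, then with probability at least $\frac12$ over $B$ some output has error at most $4\alpha$.

Define $a^*\in\mathbb F_2^{j-1}$ by $(-1)^{a^*_r}=F(u_r^0)F(u_r^1)$. There is a sign $\tau$, independent of $b$ and $y$, such that
$$f_k(w(b,y))=\tau(-1)^{a^*\cdot b}F(y).$$
For $a=B^{\mathsf T}a^*$, which does not depend on $y$, it follows that
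$$\sum_{s\ne0}(-1)^{a\cdot s}C(w(Bs,y))=\tau F(y)\sum_{s\ne0}\varphi(w(Bs,y)).$$

Let $\sigma$ be a sign witnessing the margin of $w$, and fix $y$ with $\sigma Y_w(y)\ge\mu_i$. The vectors $Bs$ with $s\neq0$ are uniform and pairwise independent. So the terms $\varphi(w(Bs,y))$ are pairwise independent, with mean $Y_w(y)$ and variance at most $1$. By Chebyshev's inequality, their sum fails to have sign $\sigma$ with probability at most
$$\frac1{(2^d-1)\mu_i^2}\le\alpha .$$
The remaining $y$ have measure at most $\alpha$. Hence the output with $a=B^{\mathsf T}a^*$ and $\sigma'=\sigma\tau$ has expected error at most $2\alpha$. Markov's inequality proves the claim.

The circuit consists of $T_i=\lceil3600(\mu_i/\varepsilon)^{3/2}\rceil$ independent trials at each scale $i$. By the claim and (3), all trials fail with probability at most
$$\exp\Big(-\frac12\sum_iT_i\Pr[\mu(w)\ge\mu_i]\Big)\le\exp(-3)<0.05 .$$
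Since $2^I\le80/\varepsilon$, the total numbers of outputs and of calls are both of order
$$\sum_{i=0}^IT_i4^i\le3600\,\varepsilon^{-3/2}\sum_{i=0}^I2^{i/2}+\sum_{i=0}^I4^i=O(1/\varepsilon^2).$$
Each call has $kn$ input wires, which gives the time bound. □

The next step resembles the argument of [BLS] at constant advantage. A reference point $x_0$ takes the place of the samples of $f$. We use a random threshold because it preserves the leading constant, which Section 4 needs.

Let $P:X^m\to\{\pm1\}$, $0<\theta\le\frac1{12}$ and $R\ge1$. Draw
$$h\in\{1,\dots,m\},\qquad x_0\in X,\qquad g_1,\dots,g_R\in X^{m-1},\qquad\zeta\in[3\theta,1-3\theta].$$
Write $g_r[x]$ for the tuple obtained by inserting $x$ into $g_r$ at position $h$. Define $D_P(x)=+1$ if the fraction of indices $r$ with $P(g_r[x])=P(g_r[x_0])$ exceeds $\zeta$, and $D_P(x)=-1$ otherwise.

Here and below, a random real threshold is compared only with finitely many values, so it can be drawn to finite precision. The slack in our success probabilities absorbs the rounding.

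**Lemma 6** *Suppose $e=\mathrm{err}(P,f_m)\le\theta^3/2$. Then there is an event $G$, determined by $(h,x_0)$, such that $\Pr[G]\ge1-\theta^2/2$ and*
$$\mathbb E\big[\mathrm{err}(f(x_0)D_P,f)\cdot\mathbf 1_G\big]\le\frac{e}{(1-6\theta)m}+\exp(-2R\theta^2).$$

**Proof** Let $\mathcal E(y)$ be the indicator of $P(y)\ne f_m(y)$, and let $e_h(x)=\mathbb E[\mathcal E(y)\mid y_h=x]$. Writing $a^+=\max(a,0)$, we first show
$$\sum_{h=1}^m\mathbb E_x(e_h(x)-\theta)^+\le e. \tag{4}$$

The functions $e_h(y_h)-e$ are the projections of $\mathcal E$ onto mutually orthogonal subspaces. Hence $\sum_h\mathrm{Var}(e_h)\le\mathbb E\mathcal E^2=e$. Put $S_h=\{x:e_h(x)>\theta\}$ and $\nu=\sum_h\Pr[x\in S_h]$. Chebyshev's inequality gives
$$\nu\le\frac e{(\theta-e)^2}\le\frac{4e}{\theta^2}\le2\theta .$$
Let $J(y)$ count the positions $h$ with $y_h\in S_h$. Pointwise, $\mathcal EJ\le\mathcal E+\binom J2$. By independence of the coordinates, $\mathbb E\binom J2\le\nu^2/2$. The left side of (4) is therefore
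$$\mathbb E[\mathcal EJ]-\theta\nu\le e+\nu^2/2-\theta\nu\le e .$$

Now let $G$ be the event $e_h(x_0)\le\theta$. By Markov's inequality it fails with probability at most $e/\theta\le\theta^2/2$.

Fix $(h,x_0)\in G$ and $x\in X$. Let $W$ be the fraction of indices $r$ with
$$P(g_r[x])\,P(g_r[x_0])\ne f(x)f(x_0).$$
Such an $r$ requires $P$ to err on one of the two tuples, so $\mathbb EW\le e_h(x)+\theta$. By Hoeffding's inequality, $W\le e_h(x)+2\theta$ except with probability $\exp(-2R\theta^2)$.

Both $\zeta$ and $1-\zeta$ are uniform on $[3\theta,1-3\theta]$. Given $W$, the probability that $D_P(x)\ne f(x)f(x_0)$ is thus at most $(W-3\theta)^+/(1-6\theta)$. So the probability of an error at $x$ is at most
$$\frac{(e_h(x)-\theta)^+}{1-6\theta}+\exp(-2R\theta^2).$$
Average over $x$, $h$ and $x_0$, and apply (4). □

**Proof of Theorem 2** Use the parameters
$$\theta=\frac1{12},\quad\alpha=\frac{\theta^3}{16},\quad t=\Big\lceil\frac{48\ln(1/\varepsilon)}\alpha\Big\rceil,\quad m=\Big\lceil\frac1\delta\Big\rceil,\quad R=\Big\lceil72\ln\frac{20}\delta\Big\rceil.$$
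For a large enough absolute constant $c$ we have $tm\le k$.

Sample the circuit of Lemma 5. Independently, draw one tuple $(h,x_0,g_1,\dots,g_R,\zeta)$. On input $x$, evaluate the sampled circuit at the $2R$ points $g_r[x]$ and $g_r[x_0]$. For each of its outputs $P$, output both $D_P(x)$ and $-D_P(x)$. This gives $O(1/\varepsilon^2)$ outputs, $q=O(R/\varepsilon^2)$ non-adaptive calls, and size and construction time $\tilde O(qkn)$.

Consider any fixed $P$ with $\mathrm{err}(P,F)\le8\alpha=\theta^3/2=1/3456$. Lemma 6 and Markov's inequality give
$$\Pr\big[\mathrm{err}(f(x_0)D_P,f)>\delta\big]\le\frac1{288}+\frac1{1728}+\frac1{20}<0.06. \tag{5}$$
By Lemma 5, such a $P$ is present with probability at least $0.95$. The construction succeeds with probability at least $0.95\cdot0.94>2/3$. □

## 4 Proof of the Sharp XOR Theorem

Lemma 6 loses only a factor $1+O(\theta)$. It therefore suffices to predict $F$ with nearly optimal error. We do this with wider contexts and a higher moment. Set
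$$\lambda=\ln\frac1\varepsilon,\quad\theta=\frac\eta{100},\quad\beta=\frac{\theta^3}2,\quad t=\Big\lceil\frac\lambda\beta\Big\rceil,\quad\kappa=\frac\lambda t,\quad m=\Big\lfloor\frac kt\Big\rfloor,$$
$$p=\lceil\beta^{-2}\rceil,\qquad\ell=\lceil4p\beta^{-4}\rceil,\qquad Q=\lceil16\beta^{-4}\varepsilon^{-2}\rceil.$$
Since $\lambda\ge\beta$, we have $\beta/2\le\kappa\le\beta$. We take $K\ge2/(\beta\theta)$, so that $t\le\theta k$ and $tm\ge(1-\theta)k$. Define $\Omega,Z,F,\varphi$ as in Section 3.

We need one standard estimate. If $Y_1,\dots,Y_\ell$ are independent copies of a bounded random variable $Y$, then
$$\Big\|\frac1\ell\sum_iY_i-\mathbb EY\Big\|_p\le\frac{2\sqrt p}\ell\Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_p\le2\sqrt{\frac p\ell}\,\|Y\|_p\le\beta^2\|Y\|_p. \tag{6}$$
The first step is symmetrization followed by Khintchine's inequality, which says that $\|\sum\sigma_ia_i\|_p\le\sqrt p\,(\sum a_i^2)^{1/2}$ for random signs $\sigma_i$ and $p\ge2$. The second step is the triangle inequality in $L^{p/2}$.

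**Lemma 7** *Without access to $f$ or $C$, one can sample a list of $O(2^{\ell t}\lambda/\beta^2)$ oracle circuits on $\Omega$, each with $Q$ non-adaptive oracle gates, with the following property. If $\mathbb E[Cf_k]\ge\varepsilon$, then with probability at least $\theta(\varepsilon/2)^p/(8t)$ some member has error at most $(1+\theta)^2\kappa/2$ on $F$.*

**Proof** Draw a context $w$ of width $\ell$, say of index $j$. Draw vectors $b^1,\dots,b^Q\in\{0,\dots,\ell-1\}^{j-1}$ and a number $\xi\in[-1,1]$. The list has one circuit for each choice of:

- signs $\Lambda_i^a$ for $i<j$ and $0\le a<\ell$;
- a sign $\sigma'$;
- a number $s\le2$ of the form $(\varepsilon/4)(1+\beta^2)^r$ with $r$ a nonnegative integer.

The circuit outputs $P(y)=+1$ exactly when
$$\frac{\sigma'}Q\sum_{r=1}^QC(w(b^r,y))\prod_{i<j}\Lambda_i^{b_i^r}>s\xi. \tag{7}$$

We first show that the context is good, in a sense defined below, with the required probability. The norms $\|\psi_j\|_p$ all lie in $[\varepsilon,1]$. So some index $j$ satisfies
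$$\|\psi_j\|_p\ge\varepsilon^{1/t}\|\psi_{j-1}\|_p\ge(1-\kappa)\|\psi_{j-1}\|_p .$$
This index is drawn with probability $1/t$. Condition on it, and put
$$N=\|\psi_{j-1}\|_p,\qquad\bar Y_w=\mathbb E_yY_w(y),\qquad s_w=(\mathbb E_y|Y_w(y)|^p)^{1/p}.$$
By (1), $\|s_w\|_p=N$, where the norm is over $w$. By (1), (6) and the triangle inequality,
$$\|\psi_j\|_p\le\|\bar Y_w\|_p+\beta^2N .$$
Let $\rho=1-\kappa-2\beta^2$, which lies in $[\frac12,1]$. We obtain
$$\mathbb E|\bar Y_w|^p\ge H,\qquad\text{where }H=\big((\rho+\beta^2)N\big)^p\ge(\varepsilon/2)^p .$$

Call $w$ *good* if $|\bar Y_w|\ge\rho s_w$ and $|\bar Y_w|\ge\varepsilon/4$. Contexts violating the first condition contribute at most $(\rho N)^p$ to $\mathbb E|\bar Y_w|^p$. This is at most $H/2$, because $(1+\beta^2)^p\ge2$. Contexts violating the second condition contribute at most $(\varepsilon/4)^p\le H/4$. Since $|\bar Y_w|\le1$, the context is good with conditional probability at least $H/4\ge(\varepsilon/2)^p/4$.

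Fix a good $w$, and let $\sigma$ be the sign of $\bar Y_w$. Since $\varepsilon/4\le s_w\le1$, one of the listed values $s$ satisfies $s_w\le s\le(1+\beta^2)s_w$. Let $\mathrm{clip}(a)=\max(-1,\min(1,a))$. Bernoulli's inequality gives $\mathrm{clip}(a)\ge a-|a|^p/p$ for all real $a$. Therefore
$$\mathbb E_y\,\mathrm{clip}(\sigma Y_w(y)/s)\ge\frac\rho{1+\beta^2}-\frac1p\ge1-\kappa-4\beta^2 .$$

Let $\hat Y(y)=\frac1Q\sum_r\varphi(w(b^r,y))$. For each $y$,
$$\mathbb E|\hat Y(y)-Y_w(y)|\le Q^{-1/2}\le\beta^2s .$$
Consider the member $P$ with this $s$, with $\Lambda_i^a=F(u_i^a)$, and with
$$\sigma'=\sigma f_{k-tm}(z)\prod_{i>j}F(v_i).$$
For this member the left side of (7) equals $\sigma F(y)\hat Y(y)$. Hence
$$\mathbb E_\xi[P(y)F(y)]=\mathrm{clip}(\sigma\hat Y(y)/s).$$
As clip is $1$-Lipschitz, the expected correlation of $P$ with $F$ is at least $1-\kappa-5\beta^2$. Using $\beta\le2\kappa$, the expected error is at most
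$$\frac\kappa2+\frac52\beta^2\le(1+10\beta)\frac\kappa2\le(1+\theta)\frac\kappa2 .$$
By Markov's inequality, the error is at most $(1+\theta)^2\kappa/2$ with probability at least $\theta/2$. Multiplying $1/t$, $(\varepsilon/2)^p/4$ and $\theta/2$ proves the lemma. □

**Proof of Theorem 3** Let $R=\lceil\ln(2k/(\theta\lambda))/(2\theta^2)\rceil$. One *attempt* samples the list of Lemma 7 and replaces each member $P$ by the two circuits $\pm D_P$.

Suppose that some member $P$ has error $e\le(1+\theta)^2\kappa/2$. Then $e\le\beta=\theta^3/2$, so Lemma 6 applies. We have
$$\frac\kappa m=\frac\lambda{tm}\le\frac{\lambda}{(1-\theta)k},\qquad\exp(-2R\theta^2)\le\frac{\theta\lambda}{2k},\qquad\Pr[G]\ge1-\theta .$$
Consequently
$$\mathbb E\big[\mathrm{err}(f(x_0)D_P,f)\mid G\big]\le\frac{(1+\theta)^3}{(1-\theta)^2(1-6\theta)}\cdot\frac\lambda{2k}.$$
By Markov's inequality, with probability at least $\Pr[G]\,\theta/2\ge\theta/4$ the error is at most
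$$\frac{(1+\theta)^4}{(1-\theta)^2(1-6\theta)}\cdot\frac\lambda{2k}\le\frac1{1-12\theta}\cdot\frac\lambda{2k}\le\delta .$$

An attempt therefore succeeds with probability at least $\Pi=\theta^2(\varepsilon/2)^p/(32t)$. Take the union of $\lceil2/\Pi\rceil$ independent attempts. It succeeds with probability at least $1-\exp(-2)>2/3$.

The logarithm of the list size is
$$O\big(p\lambda+\ell t+\log(t/\beta)\big)=(2/\eta)^{O(1)}\lambda .$$
Each member makes $2RQ\le(2/\eta)^{O(1)}\ln(1/\delta)/\varepsilon^2$ non-adaptive calls and is built in time polynomial in $n,k,1/\varepsilon,1/\eta$. A large enough $K=(2/\eta)^{O(1)}$ gives all the stated bounds. □

## 5 Application to learning

As in [BLS], we run the weak learner on a duplication of the target. One random example of $f_k$ is assembled from $k$ random examples of $f$. The learner's guarantee applies when the duplication stays in the class.

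**Definition 8** *A class $\mathcal F$ is closed under $k$-$\oplus$ at length $n$ if $f_k\in\mathcal F$ for every $f\in\mathcal F$ on $n$ variables.*

**Theorem 9** *Let $\varepsilon,\delta,k$ be as in Theorem 2, and let $\mathcal F$ be closed under $k$-$\oplus$ at length $n$. Suppose that, for every target in $\mathcal F$ on $kn$ variables, a learner $\mathcal W$ uses $M$ uniform examples and outputs a circuit $C$ of size at most $S$. Suppose that with probability at least $2/3$ this circuit has correlation at least $\varepsilon$ with the target.*

*Then every $f\in\mathcal F$ on $n$ variables can be learned to error $\delta$, with probability at least $1/2$, using:*

1. *one run of $\mathcal W$ and $(M+O(1))k$ uniform examples of $f$;*
2. *$O(\log(1/\varepsilon)/\varepsilon^2)$ evaluations of $C$, and time $\tilde O((S+kn)/\varepsilon^2)$ after the run of $\mathcal W$.*

*The final hypothesis contains $O(\log(1/\delta)/\varepsilon^2)$ copies of $C$.*

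**Proof** Use the parameters from the proof of Theorem 2. Run $\mathcal W$ on $f_k$ to get $C$, and sample the circuit of Lemma 5.

We select among its outputs before passing from $F=f_m$ to $f$. Draw $N=O(\log(1/\varepsilon))$ examples of $F$, which costs $Nm=O(k)$ examples of $f$. Evaluate the sampled circuit on each of them. Its outputs share their calls, so this takes $O(N/\varepsilon^2)$ evaluations of $C$.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ all $O(1/\varepsilon^2)$ empirical errors are within $2\alpha$ of the true errors. Let $P$ be an output of least empirical error. If the preceding steps succeeded, then $\mathrm{err}(P,F)\le8\alpha$.

Draw one more example $(x_0,f(x_0))$ and output $f(x_0)D_P$. By (5), its error is at most $\delta$ with probability at least $0.94$. The overall success probability is at least
$$\tfrac23\cdot0.95\cdot0.99\cdot0.94>\tfrac12 .$$
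The hypothesis evaluates $P$ at $2R$ points, and each evaluation makes $O(1/\varepsilon^2)$ calls to $C$. The time bound follows because $N=O(\log(1/\varepsilon))$ and $R=O(\log k)$. □

The correlation $\varepsilon$ is measured at length $kn$. If $\mathcal W$ achieves correlation $v^{-d}$ on $v$ variables, for a constant $d$, then the requirement is $k\ge cd\ln(kn)/\delta$. This is met by some $k=O(\log(n/\delta)/\delta)$. In particular, Theorem 9 applies, for every inverse polynomial $\delta$, to weakly learnable classes that are closed under all polynomially bounded duplications. The confidence can be raised in the usual way, by repeating the algorithm with error $\delta/4$ and testing the resulting hypotheses on fresh examples.
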